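\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title{A Short Convergence Proof for Federated Learning with Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL) with differential privacy (DP), additional queries advance the training but force clients to add stronger noises. Zhou et al.\ quantified this trade-off by a convergence bound for the FedSGD-DPC algorithm. We prove their bound, with the same learning rates and no loss in any constant, by one deterministic inequality, one averaging step and a one-line induction. The variance of client sampling is the longest computation in both the original proof and the textbook alternative, and we never compute it. The non-iid term in the bound already covers the error of querying a single random client, and by convexity it covers any number of clients. For the Laplace mechanism, the proof needs no bound on the gradients. The Gaussian bound follows from the same theorem, and a change of variables replaces the K.K.T.\ analysis of the optimal numbers of queries and replies.
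\end{abstract}

\section{Introduction}

Federated learning (FL) trains a model on data that stay with their owners \cite{mcmahan}. A parameter server (PS) repeatedly queries some of the clients and averages their replies. Since replies reveal information about the data, clients may perturb them with differential privacy (DP) noises, whose variance grows with the number of replies \cite{wu,abadi}.

Zhou et al.\ \cite{zhou} asked how to choose the number $T$ of global iterations and the number $b$ of clients queried in each of them. Their answer rests on a bound for the mean squared distance to the optimal model. This is their main theorem, stated as Theorem~3 for the Laplace mechanism and as Theorem~4 for the Gaussian mechanism.

Their proof compares each iteration with an exact gradient step over all clients. It must then control the difference, which requires the variance of sampling clients without replacement and a bound $G$ on the gradients. We compare each iteration with the step of \emph{one random client} instead. In mean square, an average of $b$ such steps is at least as good as one of them. The step of one client is controlled by the non-iid degree $\Gamma$, which the bound contains anyway, so no difference is left to estimate.

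Our contributions are as follows.
\begin{itemize}
\item We prove Theorem~3 of \cite{zhou} directly from the definitions of smoothness and strong convexity, without auxiliary lemmas or cited results. The term containing $G$ is not needed.
\item We obtain Theorem~4 of \cite{zhou} by inserting a different noise variance into the same result.
\item We recover the optimal $T$ and $b$ of \cite{zhou} without biconvexity or Lagrange multipliers.
\end{itemize}
Each inequality that we use is classical. The contribution is the shorter route to the theorem.

Sec.~\ref{sec:related} credits earlier work. Secs.~\ref{sec:prelim} and~\ref{sec:frame} fix the setting, and Secs.~\ref{sec:lap} and~\ref{sec:gau} treat the two mechanisms. Sec.~\ref{sec:compare} compares the available proofs and Sec.~\ref{sec:end} concludes. Complete proofs are in the Appendix.

\section{Related Work}\label{sec:related}

\subsection{Stochastic Gradient Descent}

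Expanding the squared distance to the optimum and solving the resulting recursion by induction is the classical analysis of stochastic gradient descent (SGD); see Nemirovski et al.\ \cite{nemirovski}. Stich \cite{stich} and Garrigos and Gower \cite{handbook} gave short modern versions. Our deterministic inequality follows the pattern of \cite[Theorem~3.6]{handbook}.

Khaled and Richt\'arik \cite{khaled} bounded the second moment of a subsampled gradient through function values and the quantity called $\Gamma$ here. Their Proposition~2 allows general sampling, but in our setting it loses a factor $N/b$, where $N$ is the number of clients. Their Proposition~3(iii) avoids the loss by using the second moments of uniform sampling.

\subsection{Partial Participation and DP in FL}

Li et al.\ \cite{li} analyzed FedAvg in terms of $\Gamma$ and charged a separate variance term for partial participation. Zhou et al.\ \cite{zhou} followed this plan and added DP noises. The induction that we use is the one in \cite{li}, and the estimates behind our deterministic inequality also occur in the proof of \cite[Lemma~3]{zhou}.

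The works closest to ours in idea are by Cho et al.\ \cite[Theorem~3.1]{cho} and, with DP noises, by Ma et al.\ \cite[Theorem~5]{ma}. They studied biased client selection, and their bounds already account for participation through the gaps between local losses and their minima. Both carry an additional selection skew and use learning rates that start at one quarter of the rate in \cite{zhou}. Their statements therefore do not contain the theorem proved here.

\section{Preliminaries}\label{sec:prelim}

There are $N\ge2$ clients, and client $i$ owns a dataset $\cD_i$ of size $d_i$. As in the analysis of \cite{zhou}, the sizes are equal, so $d_i=d/N$ where $d$ is the total size. A sample $\zeta\in\cD_i$ has a differentiable loss $F_i(\theta,\zeta)$ with $\theta\in\mathbb{R}^p$. We write $F_i(\theta,\cB)$ for the mean loss over a batch $\cB$, and set
\[
F_i(\theta)=F_i(\theta,\cD_i),\qquad F=\frac1N\sum_iF_i .
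\]
The point $\theta^*$ minimizes $F$, and $F^*$ and $F_i^*$ are the minimum values of $F$ and $F_i$. Norms are Euclidean, and $\sum_i$ runs over all clients.

\begin{definition}[Non-iid degree \cite{li}]
$\Gamma=F^*-\frac1N\sum_iF_i^*\ge0$.
\end{definition}

\section{FL Framework with DP Noises}\label{sec:frame}

\subsection{FedSGD-DPC Algorithm}

In iteration $t=0,\dots,T-1$, the PS draws a uniformly random set $\cP_t$ of $b$ clients. Client $i$ draws a uniformly random batch $\cB_t^i\subseteq\cD_i$ of size $qd_i\ge1$ and a zero-mean noise $\mathbf w_t^i$. For convenience, batches and noises are drawn for idle clients too. All draws and $\theta_0$ are mutually independent. The update is
\begin{equation}\label{eq:update}
\theta_{t+1}=\theta_t-\frac{\eta_t}{b}\sum_{i\in\cP_t}\big(\nabla F_i(\theta_t)+\mathbf z_t^i\big),
\end{equation}
where the error in the reply of client $i$ is
\[
\mathbf z_t^i=\nabla F_i(\theta_t,\cB_t^i)-\nabla F_i(\theta_t)+\mathbf w_t^i .
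\]
We bound $Y_t=\E\|\theta_t-\theta^*\|^2$, assuming $Y_0<\infty$.

{\bf Remark:} The selection of clients is described in \cite{zhou} both as random and as round robin. The proofs there use a fresh uniformly random set in each iteration, and we adopt that model. For a fixed cyclic order the stated bound is false, as Appendix~\ref{app:cyclic} shows.

\subsection{DP Mechanisms}

We use the noise scales of \cite{zhou}, which come from \cite{wu,abadi}. The budgets $(\epsilon_i,\delta_i)$, the sensitivity parameters $\xi_1,\xi_2>0$ and the constant $c_2$ enter only through these scales. Our results concern convergence and do not revisit the privacy guarantees.

\subsubsection{Laplace Mechanism}
Here $q=1$, so $\mathbf z_t^i=\mathbf w_t^i$. Each coordinate is Laplace with scale $2bT\xi_1/(d\epsilon_i)$. Its variance is twice the squared scale, and hence
\begin{equation}\label{eq:lapnoise}
\frac{4}{bN}\sum_i\E\|\mathbf w_t^i\|^2=\frac{32pbT^2\xi_1^2}{Nd^2}\sum_i\frac1{\epsilon_i^2}=:\omega_1 .
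\end{equation}

\subsubsection{Gaussian Mechanism}
Here $q<1$, and each coordinate of $\mathbf w_t^i$ is Gaussian with variance $\frac{c_2^2\xi_2^2}{d_i^2\epsilon_i^2}\frac{bT}{N}\log\frac1{\delta_i}$. Hence
\begin{equation}\label{eq:gaunoise}
\frac{4}{bN}\sum_i\E\|\mathbf w_t^i\|^2=\frac{4c_2^2pT\xi_2^2}{d^2}\sum_i\frac{\log(1/\delta_i)}{\epsilon_i^2}=:\omega_1' .
\end{equation}

\section{Analysis with the Laplace Mechanism}\label{sec:lap}

\subsection{Convergence Rate}

The following are Assumptions~3--5 of \cite{zhou}.

\begin{assumption}[Smoothness]\label{as:smooth}
For all $i,\theta,\theta'$,
\[
F_i(\theta)\le F_i(\theta')+\langle\nabla F_i(\theta'),\theta-\theta'\rangle+\tfrac\lambda2\|\theta-\theta'\|^2 .
\]
\end{assumption}

\begin{assumption}[Strong convexity]\label{as:convex}
There is $\mu>0$ such that, for all $i,\theta,\theta'$,
\[
F_i(\theta)\ge F_i(\theta')+\langle\nabla F_i(\theta'),\theta-\theta'\rangle+\tfrac\mu2\|\theta-\theta'\|^2 .
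\]
\end{assumption}

\begin{assumption}[Gradient bound]\label{as:G}
$\E\|\nabla F_i(\theta_t,\zeta)\|^2\le G^2$ for all $i$, $t<T$ and $\zeta\in\cD_i$.
\end{assumption}

The learning rates are also those of \cite{zhou}:
\[
\eta_t=\frac{2}{\mu(t+\gamma)},\qquad\gamma=\frac{2\lambda}{\mu}.
\]
Thus $\eta_t\le1/\lambda$, and $\gamma\ge2$ because $\mu\le\lambda$. We state the main theorem so that it serves both mechanisms.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:convex} hold, and that $\frac1{bN}\sum_i\E\|\mathbf z_t^i\|^2\le V$ for all $t<T$. Then, for $0\le t\le T$,
\begin{equation}\label{eq:main}
Y_t\le\frac1{t+\gamma}\max\Big\{\gamma Y_0,\ \frac4{\mu^2}(2\lambda\Gamma+V)\Big\}.
\end{equation}
In particular, with the Laplace mechanism,
\begin{equation}\label{eq:lap}
\begin{split}
Y_t&\le\frac1{t+\gamma}\Big(\frac4{\mu^2}\omega_0+\gamma Y_0\Big)+\frac{\omega_1}{\mu^2(t+\gamma)},\\
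\omega_0&=2\frac{N-b}{N-1}\frac{G^2}{b}+2\lambda\Gamma .
\end{split}
\end{equation}
\end{theorem}

Inequality \eqref{eq:lap} is exactly Theorem~3 of \cite{zhou}. Appendix~\ref{app:main} contains the whole proof.

{\bf Remark I:} Assumption~\ref{as:G} is not used, and \eqref{eq:lap} remains true with $\omega_0=2\lambda\Gamma$.

{\bf Remark II:} The proof does not need $\cP_t$ to be uniform. It applies to any independently drawn set of size $b$ that contains each client with probability $b/N$. The variance bound \cite[Lemma~2]{zhou} can fail for such sets (Appendix~\ref{app:cyclic}), so it is not implicit in our argument.

\subsection{Optimizing $T$ and $b$}

At $t=T$, the right side of \eqref{eq:lap} equals
\[
U(T,b)=\frac{C_1/b+C_2bT^2+C_3}{T+\gamma},
\]
where $C_1=\frac{8NG^2}{\mu^2(N-1)}$, $C_2=\frac{32p\xi_1^2}{\mu^2Nd^2}\sum_i\epsilon_i^{-2}$ and $C_3=\gamma Y_0+\frac{8\lambda\Gamma}{\mu^2}-\frac{C_1}{N}$. As in \cite{zhou}, these coefficients are held fixed, and $T$ and $b$ are treated as real variables.

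\begin{proposition}\label{prop:opt}
The minimum of $U$ over $T\ge0$ and $1\le b\le N$ is attained at a point with $b^*\in\{1,N\}$ and
\[
T^*=\sqrt{\gamma^2+\frac{C_1/b^*+C_3}{C_2b^*}}-\gamma .
\]
\end{proposition}

These are the solutions that \cite{zhou} derives from the K.K.T.\ conditions. The extreme values of $b$ appear because $U$ is monotone in $b$ once the total number $bT$ of replies is fixed; see Appendix~\ref{app:opt}.

\section{Analysis with the Gaussian Mechanism}\label{sec:gau}

\subsection{Convergence Rate}

The replies now also contain batch errors. These are controlled by Assumption~6 of \cite{zhou}, which defines the constants $\Lambda_i$ in the Gaussian bound.

\begin{assumption}\label{as:var}
$\E\|\nabla F_i(\theta_t,\zeta)-\nabla F_i(\theta_t)\|^2\le\Lambda_i^2$ for all $i$, $t<T$ and $\zeta\in\cD_i$.
\end{assumption}

\begin{theorem}\label{thm:gau}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:var} hold. With the Gaussian mechanism, for $0\le t\le T$,
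\begin{equation}\label{eq:gau}
\begin{split}
Y_t&\le\frac1{t+\gamma}\Big(\frac4{\mu^2}\omega_0'+\gamma Y_0\Big)+\frac{\omega_1'}{\mu^2(t+\gamma)},\\
\omega_0'&=2\frac{N-b}{N-1}\frac{G^2}{b}+\sum_i\frac{d_i}{qd^2}\Lambda_i^2+2\lambda\Gamma .
\end{split}
\end{equation}
The coefficient $2\frac{N-b}{N-1}$ may be lowered to $\frac{N-b}{qd}$.
\end{theorem}

Inequality \eqref{eq:gau} is Theorem~4 of \cite{zhou}. Its proof, in Appendix~\ref{app:gau}, only has to find a value of $V$ for Theorem~\ref{thm:main}.

\subsection{Optimizing $T$ and $b$}

At $t=T$, the right side of \eqref{eq:gau} is the weighted mean of $Y_0+4\omega_0'/(\gamma\mu^2)$ and $\omega_1'/(\mu^2T)$ with weights $\gamma$ and $T$. Neither number depends on $T$. The first is nonincreasing in $b$, and the second does not depend on $b$. So $b=N$ is optimal, and one should take $T=0$ if the first number is the smaller one and $T\to\infty$ otherwise. This is the conclusion of \cite{zhou}.

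\section{Comparison of Proofs}\label{sec:compare}

We know of no later paper that reproves \eqref{eq:lap} as stated. We therefore compare with the original proof and with the two shortest proofs that we could assemble from the literature.

\begin{itemize}
\item {\bf Original proof.} It combines a proposition on the noises, three lemmas (unbiasedness, sampling variance and one exact step), a decomposition around an auxiliary iterate, and a recursion cited from \cite{li}.
\item {\bf Route A.} Split the update into an exact gradient step and a centered error. Prove that the exact step contracts \cite[Theorem~3.6]{handbook}, compute the variance of sampling without replacement, bound it by $G$, and solve the recursion.
\item {\bf Route B.} Prove the second-moment bound for uniform sampling in \cite[Proposition~3(iii)]{khaled}, insert it into the usual SGD step, and solve the recursion.
\end{itemize}

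\begin{table}[ht]
\centering
\caption{Ingredients of a self-contained proof of \eqref{eq:lap}}
\label{tab:compare}
\begin{tabular}{lcccc}
\toprule
 & \cite{zhou} & A & B & Here\\
\midrule
Estimate for one gradient step & yes & yes & yes & yes\\
Variance of the DP noises & yes & yes & yes & yes\\
Scalar induction & yes & yes & yes & yes\\
Joint selection of pairs of clients & yes & yes & yes & no\\
Cross terms between client gradients & yes & yes & yes & no\\
Gradient bound $G$ & yes & yes & no & no\\
\bottomrule
\end{tabular}
\end{table}

As Table~\ref{tab:compare} shows, our proof keeps the three ingredients that all routes share. It replaces the others by one use of the convexity of $\|\cdot\|^2$. The longer computation can give more than the theorem asks for. In particular, Route~B multiplies $\Gamma$ by $\frac{N-b}{b(N-1)}$, so \eqref{eq:main} is not the sharpest available bound when $b>1$.

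\section{Conclusion and Future Work}\label{sec:end}

The convergence bounds of FedSGD-DPC follow from an estimate for one random client and convexity, without any calculation of the variance of client sampling. Schedules that cycle through the clients in a random order are covered neither here nor by the proofs in \cite{zhou}. They are attractive because they fix each client's number of replies. Recent work on random reshuffling \cite{liu} may help to decide whether \eqref{eq:lap} holds for them with the same constants.

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $M$ be the maximum in \eqref{eq:main}, so that $Y_0\le M/\gamma$. Fix $t<T$, put $s=t+\gamma\ge2$, and assume $Y_t\le M/s$. Write $\eta=\eta_t$, $\mathbf x=\theta_t-\theta^*$, $\mathbf g_i=\nabla F_i(\theta_t)$ and $\Delta=F(\theta_t)-F^*\ge0$.

\emph{One client.} Take $\theta'=\theta_t$ in both assumptions. Assumption~\ref{as:convex} at $\theta=\theta^*$ and Assumption~\ref{as:smooth} at $\theta=\theta_t-\mathbf g_i/\lambda$ give
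\begin{align*}
\langle\mathbf g_i,\mathbf x\rangle&\ge F_i(\theta_t)-F_i(\theta^*)+\tfrac\mu2\|\mathbf x\|^2,\\
\|\mathbf g_i\|^2&\le2\lambda\big(F_i(\theta_t)-F_i^*\big).
\end{align*}
Expanding the square, averaging over $i$ and using $\lambda\eta\le1$,
\begin{equation}\label{eq:one}
\begin{split}
&\frac1N\sum_i\|\mathbf x-\eta\mathbf g_i\|^2\\
&\quad\le(1-\mu\eta)\|\mathbf x\|^2-2\eta\Delta+2\lambda\eta^2(\Delta+\Gamma)\\
&\quad\le(1-\mu\eta)\|\mathbf x\|^2+2\lambda\eta^2\Gamma .
\end{split}
\end{equation}

\emph{Averaging.} Given $\theta_t$ and $\cP_t$, the errors $\mathbf z_t^i$ in \eqref{eq:update} are independent with mean zero. Therefore
\begin{align*}
Y_{t+1}&=\E\Big\|\frac1b\sum_{i\in\cP_t}(\mathbf x-\eta\mathbf g_i)\Big\|^2+\frac{\eta^2}{b^2}\,\E\sum_{i\in\cP_t}\|\mathbf z_t^i\|^2\\
&\le\frac1N\sum_i\E\|\mathbf x-\eta\mathbf g_i\|^2+\eta^2V .
\end{align*}
The inequality uses the convexity of $\|\cdot\|^2$ and the fact that $i\in\cP_t$ with probability $b/N$, independently of $(\theta_t,\mathbf z_t^i)$.

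\emph{Induction.} Insert \eqref{eq:one}. Since $\mu\eta=2/s\le1$ and $\eta^2(2\lambda\Gamma+V)\le M/s^2$,
\[
Y_{t+1}\le\Big(1-\frac2s\Big)\frac Ms+\frac M{s^2}=\frac{(s-1)M}{s^2}\le\frac M{s+1}.
\]
This proves \eqref{eq:main}. For \eqref{eq:lap}, take $V=\omega_1/4$ by \eqref{eq:lapnoise}, bound the maximum by the sum, and use $2\lambda\Gamma\le\omega_0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:opt}}\label{app:opt}

\begin{proof}
In the variables $R=bT\ge0$ and $b\in[1,N]$,
\[
U=\frac{C_1+C_2R^2+C_3b}{R+\gamma b}.
\]
For fixed $R$, this is a ratio of affine functions of $b$ with a positive denominator. It is thus monotone in $b$, and it suffices to consider $b\in\{1,N\}$. For either value, put $A=C_1/b+C_3\ge0$ and $B=C_2b>0$. Then
\[
U=B(T+\gamma)+\frac{A+B\gamma^2}{T+\gamma}-2B\gamma .
\]
By the AM--GM inequality, this is least when $T+\gamma=\sqrt{\gamma^2+A/B}$, and that $T$ is nonnegative.
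\end{proof}

\subsection{Proof of Theorem~\ref{thm:gau}}\label{app:gau}

\begin{proof}
Let $m=qd_i$ be the batch size. Fix $i$ and $t<T$, and condition on $\theta_t$. The vectors $\mathbf u_\zeta=\nabla F_i(\theta_t,\zeta)-\nabla F_i(\theta_t)$ sum to zero over $\cD_i$. Draw the batch one sample at a time. Given that one draw is $\zeta$, the vector of any other draw has mean $-\mathbf u_\zeta/(d_i-1)$. Hence the cross terms in the following square have nonpositive mean, and
\[
v_i:=\E\Big\|\frac1m\sum_{\zeta\in\cB_t^i}\mathbf u_\zeta\Big\|^2\le\frac1{md_i}\sum_{\zeta\in\cD_i}\E\|\mathbf u_\zeta\|^2 .
\]
Assumption~\ref{as:var} gives $v_i\le\Lambda_i^2/m$. Since centering does not increase a sum of squared norms, Assumption~\ref{as:G} gives $v_i\le G^2/m$. Write $\frac1{bN}=\frac1{N^2}+\frac{N-b}{bN^2}$ and use one estimate on each part:
\[
\frac1{bN}\sum_iv_i\le\sum_i\frac{d_i}{qd^2}\Lambda_i^2+\frac{N-b}{qd}\frac{G^2}{b}.
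\]
We have $\E\|\mathbf z_t^i\|^2=v_i+\E\|\mathbf w_t^i\|^2$. By \eqref{eq:gaunoise}, Theorem~\ref{thm:main} applies with $V$ equal to the right side above plus $\omega_1'/4$. Bounding the maximum by the sum gives the claim with the coefficient $\frac{N-b}{qd}$. This is at most $2\frac{N-b}{N-1}$ because $qd=mN\ge N$.
\end{proof}

\subsection{Two Examples on Client Selection}\label{app:cyclic}

Let $p=1$, $N=100$, $d_i=1$ and $F_i(\theta)=\frac12(\theta-a_i)^2$, where $a_i=1$ for $i\le50$ and $a_i=-1$ otherwise. Then $\lambda=\mu=1$, $\gamma=2$, $\theta^*=0$ and $\Gamma=\frac12$. Start from $\theta_0=0$.

\emph{A fixed cyclic order violates \eqref{eq:lap}.} Take $b=1$ and $T=100$, and query the clients in the order $1,\dots,100$. Without noises, all iterates lie in $[-1,1]$, and $\theta_1=\dots=\theta_{50}=1$ because $\eta_0=1$. The noises add a fixed linear combination of the $\mathbf w_t^i$ to each iterate, so $Y_{50}\ge1$. Keep $\xi_1$ fixed and let all $\epsilon_i\to\infty$. Then $\omega_1\to0$, and Assumption~\ref{as:G} holds with $G^2=4+o(1)$. Thus $\omega_0\to9$, and the right side of \eqref{eq:lap} at $t=50$ tends to $36/52<1$.

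\emph{Our proof applies where the variance lemma fails.} Take $b=50$ and $T=1$, and let a fair coin select either the first or the second half of the clients. Each client is selected with probability $b/N$, so the proof in Appendix~\ref{app:main} applies unchanged. Here $G=1$, and the sampled gradient at $\theta_0$ has variance $1$. The bound $2\frac{N-b}{N-1}\frac{G^2}{b}$, which \cite[Lemma~2]{zhou} proves for uniform sampling, equals $2/99$.

\end{document}
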